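# A Direct Proof of the Full Stability of the Proximal Mapping

Claude

*Autonomous unpublished manuscript*

Let $f(x,u)$ be a proper, lsc, prox-bounded function on $\mathbb R^n\times\mathbb R^d$ that is continuously prox-regular in $x$ with compatible parameterization by $u$. Hare and Poliquin proved that, for large prox-parameters, the proximal mapping of $f(\cdot,u)$ is locally Lipschitz in the prox-center, the prox-parameter and $u$. They assumed a constraint qualification, two coderivative conditions and a continuous selection of subgradients, and they deduced the result from the Levy–Poliquin–Rockafellar characterization of full stability.

We give a short direct proof. An elementary error bound and a penalized minimization produce a single inequality. Applied once, it locates the proximal points. Applied again, it gives their uniqueness and the Lipschitz estimate. Of the four additional assumptions, only the constraint qualification and the coderivative condition on the parameter are needed.

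*Keywords:* Proximal mapping, prox-regular, compatible parameterization, full stability, coderivative, Aubin property

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31

## 1. Introduction

For a function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, a *prox-parameter* $r>0$ and a *prox-center* $x$, the *Moreau envelope* and the *proximal mapping* are

$$e_rg(x)=\inf_w\Big\{g(w)+\frac r2|w-x|^2\Big\},\qquad P_rg(x)=\operatorname*{argmin}_w\Big\{g(w)+\frac r2|w-x|^2\Big\}.$$

One calls $g$ *prox-bounded* when $e_rg(x)>-\infty$ for some $r$ and $x$. Moreau [9] showed that $P_rg$ is single-valued and nonexpansive for proper lsc convex $g$. Poliquin and Rockafellar [11] obtained local single-valuedness and Lipschitz continuity, for large $r$, when $g$ is prox-regular and prox-bounded.

Hare and Poliquin [2] allowed the function itself to move, taking $g=f_u:=f(\cdot,u)$. Their main result [2, Thm. 4.6] gives conditions under which $P_rf_u(x)$ is locally Lipschitz in $(x,u,r)$. Their proof uses three lemmas to check that $f(x,u)+\frac r2|x-x_0|^2$ satisfies the hypotheses of the full stability theorem of Levy, Poliquin and Rockafellar [3, Thm. 2.3]. That theorem concerns minimizers over a small ball, and a continuous selection of subgradients is then used to remove the ball.

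Full stability has since been revisited by Mordukhovich and Nghia [5], [6], by Mordukhovich, Nghia and Rockafellar [8], and by Benko and Rockafellar [1]. Closest to our subject, Mordukhovich, Nghia and Pham [7] study a parametric proximal mapping in Hilbert space as a tool for variational systems. From [5], [6], [7] we take the idea of reading the coderivative condition on the parameter as the Aubin property of $u\mapsto\operatorname{gph}\partial f_u$. Deducing the theorem of Hare and Poliquin from any characterization of full stability, however, brings in the proof of that characterization, and the passage from local to global minimizers must still be made.

Our purpose is to show that no such characterization is needed. The key is to compare a proximal point with an *arbitrary* point of the subgradient graph near the reference point, possibly belonging to another value of $u$. The resulting inequality, (8) below, gives localization, uniqueness and Lipschitz continuity together. We use no coderivative calculus and no monotone operator theory, and we prove the part of the Mordukhovich criterion that we need. The only results quoted are the three textbook facts in Proposition 2.1.

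Section 2 contains the error bound for a fixed $u$. Section 3 shows how to move from one value of $u$ to another. In Section 4 we combine the two in Theorem 4.2, which contains [2, Thm. 4.6 and Cor. 4.7].

## 2. Prox-regularity and an Error Bound

Our notation is that of [12], and all norms are Euclidean. The symbols $\partial$ and $\partial^\infty$ denote the limiting and horizon subdifferentials. A vector $a$ is a *regular normal* to a set $C$ at $z\in C$ if $\langle a,z'-z\rangle\le o(|z'-z|)$ for $z'\in C$. The normal cone $N_C(z)$ consists of the limits of regular normals at points of $C$ tending to $z$.

**Proposition 2.1 (Standard facts).** *Let $g$ be a proper lsc function and $C$ a set, both in a Euclidean space.*

(a) *If $\varphi$ is differentiable at $z\in C$ and has a local minimum relative to $C$ there, then $-\nabla\varphi(z)$ is a regular normal to $C$ at $z$* [12, Thm. 6.12].

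(b) *If $g(y)$ is finite and, for some $\rho\geq0$, one has $g(w)\ge g(y)+\langle v,w-y\rangle-\frac\rho2|w-y|^2$ for all $w$ near $y$, then $v\in\partial g(y)$* [12, Def. 8.3]. *In particular, $w\in P_rg(x)$ implies $r(x-w)\in\partial g(w)$.*

(c) *If $g(z)$ is finite, then $a\in\partial^\infty g(z)$ if and only if $(a,0)\in N_{\operatorname{epi}g}(z,g(z))$* [12, Thm. 8.9].

From now on $f:\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lsc, $\partial_xf(x,u)=\partial f_u(x)$, and

$$G:=\operatorname{gph}\partial_xf=\{(y,u,v): v\in\partial f_u(y)\}.$$

We fix a reference point $(x_0,u_0,v_0)\in G$ and write $G_\delta$ for the set of points of $G$ at distance at most $\delta$ from it.

**Definition 2.2 (Compatible parameterization [3]).** The function $f$ is *continuously prox-regular in $x$ at $x_0$ for $v_0$, with compatible parameterization by $u$ at $u_0$*, if two conditions hold. First, $(y,u,v)\mapsto f(y,u)$ is continuous relative to $G$ at $(x_0,u_0,v_0)$. Second, there are $\rho,\varepsilon>0$ such that

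$$f(w,u)\ge f(y,u)+\langle v,w-y\rangle-\frac\rho2|w-y|^2 \tag{1}$$

whenever $(y,u,v)\in G$, $f(y,u)\le f(x_0,u_0)+\varepsilon$, and each of $|w-x_0|$, $|y-x_0|$, $|u-u_0|$, $|v-v_0|$ is less than $\varepsilon$.

Prox-boundedness of $f$, as a function of $(x,u)$, makes (1) global in $w$ by a familiar argument (compare [12, Prop. 8.46]). The error bound follows at once.

**Lemma 2.3 (Error bound).** *Let $f$ be prox-bounded and satisfy Definition 2.2. There are $\rho,\delta>0$ such that the following hold for every $(y,u,v)\in G_\delta$.*

(a) *Inequality* (1) *is valid for all $w\in\mathbb R^n$.*

(b) *For all $r>\rho$ and $x\in\mathbb R^n$, the set $P_rf_u(x)$ is nonempty, and each of its points $w$ satisfies*

$$|w-y|\le\frac{2}{r-\rho}\,|v-r(x-y)|. \tag{2}$$

**Proof.** Take $\rho,\varepsilon$ from Definition 2.2, and choose $\delta\le\varepsilon/2$ so that $|f(y,u)-f(x_0,u_0)|\le\varepsilon$ on $G_\delta$. Then (1) holds on $G_\delta$ when $|w-x_0|<\varepsilon$. For every other $w$ we have $|w-y|\ge\varepsilon/2$. Prox-boundedness gives a constant $c$ with $f(w,u)\ge-c(1+|w|^2+|u|^2)$ everywhere. Since $y,u,v$ and $f(y,u)$ are bounded on $G_\delta$, there is a constant $c'>0$ such that, on $G_\delta$ and for these $w$,

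$$f(y,u)+\langle v,w-y\rangle-f(w,u)\le c'(1+|w-y|^2)\le c'(1+4\varepsilon^{-2})|w-y|^2 .$$

Increasing $\rho$ gives (a).

For (b), put $h(w)=f(w,u)+\frac r2|w-x|^2$. By (a), for all $w$,

$$h(w)\ge h(y)+\langle v-r(x-y),w-y\rangle+\frac{r-\rho}{2}|w-y|^2 .$$

Thus the lsc function $h$ is coercive and attains its minimum. At a minimizer $h(w)\le h(y)<\infty$, and the Cauchy–Schwarz inequality yields (2). □

## 3. Stability of Slices

The next lemma is the sufficiency half of the Mordukhovich criterion for the Aubin property [4], [12, Thm. 9.40]; see [10] for an earlier simplified proof. Penalization is a standard technique for such statements, and here one minimization is enough. We will apply the lemma to $\operatorname{epi}f$ and to $G$.

**Lemma 3.1 (Changing the parameter).** *Let $C\subseteq\mathbb R^m\times\mathbb R^d$ be locally closed at $(z_0,u_0)\in C$, and suppose that*

$$(0,b)\in N_C(z_0,u_0)\ \Rightarrow\ b=0. \tag{3}$$

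*Then there is $\kappa>0$ such that, for all $(z,u)\in C$ near $(z_0,u_0)$ and all $u'$ near $u_0$, some $z'$ satisfies*

$$(z',u')\in C,\qquad |z'-z|\le\kappa|u'-u|.$$

**Proof.** Let $B_k$ be the closed ball of radius $1/k$ about $(z_0,u_0)$. For all large integers $k$, no point of $C\cap B_k$ has a regular normal $(a,b)$ to $C$ with $|a|\le1$ and $|b|=k$. Otherwise, dividing these normals by $k$ and passing to a subsequence would contradict (3). Fix such a $k$ for which $C\cap B_k$ is also closed.

Let $(z,u)\in C\cap B_k$ and $t=|u'-u|$. We may assume $t>0$. Let $(z',p)$ minimize

$$\varphi(\zeta,\pi)=\sqrt{|\zeta-z|^2+t^2}+k|\pi-u'|$$

over the compact set $C\cap B_k$. From $\varphi(z',p)\le\varphi(z,u)=(k+1)t$ we get

$$|z'-z|\le(k+1)t,\qquad |p-u'|\le t.$$

Hence $(z',p)$ is interior to $B_k$ once $(z,u)$ and $u'$ are close enough to $(z_0,u_0)$ and $u_0$. If $p\ne u'$, then $\varphi$ is differentiable at $(z',p)$. By Proposition 2.1(a), $(a,b)=-\nabla\varphi(z',p)$ is then a regular normal to $C$, with $|a|\le1$ and $|b|=k$. This was excluded, so $p=u'$ and we may take $\kappa=k+1$. □

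## 4. Full Stability of the Proximal Mapping

The coderivative of $\partial_xf$ is defined by

$$(a,b)\in D^*(\partial_xf)(x_0,u_0|v_0)(c)\iff(a,b,-c)\in N_G(x_0,u_0,v_0).$$

We keep two of the assumptions made in [2], namely

$$(0,b)\in\partial^\infty f(x_0,u_0)\ \Rightarrow\ b=0, \tag{4}$$

$$(0,b)\in D^*(\partial_xf)(x_0,u_0|v_0)(0)\ \Rightarrow\ b=0. \tag{5}$$

Both are instances of (3), with the coordinate $u$ listed last. By Proposition 2.1(c), condition (4) is (3) for $\operatorname{epi}f$ at $(x_0,u_0,f(x_0,u_0))$; compare [12, Prop. 10.16]. By definition, condition (5) is (3) for $G$ at $(x_0,u_0,v_0)$.

The epigraph is closed. Before applying Lemma 3.1 to $G$, we must know that $G$ is locally closed. This fact goes back to [3], and it is our only use of (4).

**Lemma 4.1 (Closed graph).** *Let $f$ be prox-bounded and satisfy Definition 2.2 and* (4). *Then $G_\eta$ is closed for some $\eta>0$.*

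**Proof.** Lemma 3.1, applied to $\operatorname{epi}f$, gives an open neighborhood $V$ of $(x_0,u_0,f(x_0,u_0))$ with the following property. If $(w,u,\alpha)\in V\cap\operatorname{epi}f$ and $u_j\to u$, then there are $(w_j,\alpha_j)\to(w,\alpha)$ with $f(w_j,u_j)\le\alpha_j$ for large $j$.

Take $\rho,\delta$ from Lemma 2.3. By the continuity in Definition 2.2, we can choose $\eta\le\delta$ so that the points $(y,u,f(y,u))$ with $(y,u,v)\in G_\eta$ lie in a compact subset of $V$.

Let $(y_j,u_j,v_j)\in G_\eta$ converge to $(y,u,v)$. Along a subsequence $f(y_j,u_j)\to\beta$, where $(y,u,\beta)\in V$, and $f(y,u)\le\beta$ because $f$ is lsc. Put

$$q(w)=\beta+\langle v,w-y\rangle-\frac\rho2|w-y|^2,$$

and let $w$ be so close to $y$ that $(w,u,q(w))\in V$. If $f(w,u)<q(w)$, pick $\alpha<q(w)$ with $(w,u,\alpha)\in V\cap\operatorname{epi}f$, and take $(w_j,\alpha_j)$ as above. Lemma 2.3(a) gives

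$$\alpha_j\ge f(w_j,u_j)\ge f(y_j,u_j)+\langle v_j,w_j-y_j\rangle-\frac\rho2|w_j-y_j|^2 .$$

In the limit $\alpha\ge q(w)$, a contradiction. Hence $f(\cdot,u)\ge q$ near $y$. In particular $f(y,u)=\beta$, and so $v\in\partial f_u(y)$ by Proposition 2.1(b). □

We can now prove the main result.

**Theorem 4.2.** *Let $f:\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, lsc and prox-bounded. Suppose that $f$ is continuously prox-regular in $x$ at $x_0$ for $v_0\in\partial_xf(x_0,u_0)$, with compatible parameterization by $u$ at $u_0$, and that* (4) *and* (5) *hold. Then for every sufficiently large $r_0$ there are $K>0$ and a neighborhood $W$ of $(x_0+v_0/r_0,\,u_0,\,r_0)$ such that $P_rf_u(x)$ is a single point for each $(x,u,r)\in W$, and*

$$|P_rf_u(x)-P_{r'}f_{u'}(x')|\le K\big|\big(r(x-x_0)-r'(x'-x_0),\ r-r',\ u-u'\big)\big| \tag{6}$$

*for all $(x,u,r),(x',u',r')\in W$.*

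**Proof.** Take $\rho,\delta$ from Lemma 2.3. Let $r_0>\rho$, and fix a compact interval $J\subset(\rho,\infty)$ with $r_0$ in its interior.

By Lemma 4.1 and (5), Lemma 3.1 applies to $G$ with $z=(y,v)$. So there are $\kappa>0$ and $\eta\in(0,1]$ such that, whenever $(y,u,v)\in G_\eta$ and $|u'-u_0|\le\eta$, there is a point $(y',u',v')\in G$ with

$$|(y',v')-(y,v)|\le\kappa|u'-u|. \tag{7}$$

After decreasing $\eta$, this point lies in $G_\delta$. Apply Lemma 2.3(b) there. For $r'\in J$ and $x'\in\mathbb R^n$, the set $P_{r'}f_{u'}(x')$ is nonempty, and each of its points $w'$ satisfies

$$|w'-y|\le|y'-y|+\frac{2}{r'-\rho}\Big(|v-r'(x'-y)|+|v'-v|+r'|y'-y|\Big).$$

By (7), there is a constant $L$, depending only on $\kappa,\rho$ and $J$, such that

$$|w'-y|\le L\big(|v-r'(x'-y)|+|u'-u|\big) \tag{8}$$

for all $(y,u,v)\in G_\eta$, $|u'-u_0|\le\eta$, $r'\in J$, $x'\in\mathbb R^n$ and $w'\in P_{r'}f_{u'}(x')$.

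First use (8) with the reference point $(x_0,u_0,v_0)$ as the point of $G_\eta$. Dropping the primes, we find that for $|u-u_0|\le\eta$ and $r\in J$, every $w\in P_rf_u(x)$ satisfies

$$|w-x_0|\le L\big(|v_0-r(x-x_0)|+|u-u_0|\big).$$

As $(x,u,r)\to(x_0+v_0/r_0,u_0,r_0)$, the right side tends to $0$. Thus $w\to x_0$ and $r(x-w)\to v_0$, uniformly over $w\in P_rf_u(x)$. By Proposition 2.1(b), there is therefore a neighborhood $W$ of $(x_0+v_0/r_0,u_0,r_0)$ on which $|u-u_0|\le\eta$, $r\in J$, and

$$(w,u,r(x-w))\in G_\eta\quad\text{for all } w\in P_rf_u(x).$$

Now use (8) with this point of $G_\eta$. For $(x,u,r),(x',u',r')\in W$, $w\in P_rf_u(x)$ and $w'\in P_{r'}f_{u'}(x')$, we obtain

$$
\begin{aligned}
|w'-w|&\le L\big(|r(x-w)-r'(x'-w)|+|u-u'|\big)\\
&\le L\big(|r(x-x_0)-r'(x'-x_0)|+|r-r'|+|u-u'|\big),
\end{aligned}
$$

because $|w-x_0|\le\eta\le1$. Taking the two triples equal shows that the nonempty set $P_rf_u(x)$ is a single point. The same inequality then gives (6) with $K=\sqrt3\,L$. □

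**Note.** The case $v_0=0$ gives [2, Thm. 4.6], and the general case gives [2, Cor. 4.7]. Those statements make two further assumptions, neither of which was used above:

i. for some $\sigma>0$, one has $\langle a,c\rangle>-\sigma|c|^2$ whenever $c\neq0$ and $(a,b)\in D^*(\partial_xf)(x_0,u_0|v_0)(c)$;

ii. near $u_0$, the mapping $\partial_xf(x_0,\cdot)$ has a selection that is continuous at $u_0$ and equals $v_0$ there.

Their absence is in keeping with the later theory (the standing assumptions of [7], for instance, involve no selection), and we claim no priority for it.

Assumption ii does exclude simple functions. Take $f(x,u)=|x-u|$ on $\mathbb R\times\mathbb R$, with $(x_0,u_0,v_0)=(0,0,0)$. This function is nonnegative, convex and Lipschitz, so it is prox-bounded and satisfies Definition 2.2 and (4). The set $G$ is invariant under translation along $(1,1,0)$, so every normal $(a,b,c)$ to $G$ has $a+b=0$, which gives (5). Theorem 4.2 therefore applies. Yet $\partial_xf(0,u)=\{-\operatorname{sign}u\}$ for $u\ne0$, so ii fails.

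Finally, we restate (6) in the original variables.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, and for every sufficiently large $r_0$, the mapping $(x,u,r)\mapsto P_rf_u(x)$ is single-valued and Lipschitz continuous near $(x_0+v_0/r_0,u_0,r_0)$.*

**Proof.** Take $W$ bounded, and insert $|r(x-x_0)-r'(x'-x_0)|\le r|x-x'|+|r-r'|\,|x'-x_0|$ in (6). □
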